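\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}^*}
\newcommand{\DS}{\mathcal{D}_S}
\newcommand{\Lh}{\hat L_S}
\newcommand{\eps}{\epsilon}
\newcommand{\SV}{\texttt{SurVerify}}
\newcommand{\FDD}{\texttt{FDD}}

\title{Testing Survey Credibility without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression model fitted to a survey is useful only if it also describes the population. Basu, Chakraborty, Chanda, Das, Ghosh and Ray test this with an algorithm, \SV{}, whose number of fresh samples does not depend on the dimension. Their correctness proof uses symmetrization, Talagrand's contraction lemma and Rademacher complexity bounds. We give a proof of about one page that expands a square and applies the bounded differences inequality. It covers Lasso, Ridge and kernel regression with the same tolerance gap and confidence, and it needs a smaller survey. We also correct the statement. In particular, the printed sample budget is valid for losses bounded by $2$, whereas the assumptions allow losses up to $4$. In that generality we show that no tester meets the printed budget, and that four times the budget suffices.
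\end{abstract}

\section{Introduction}

A large survey is often drawn from a distribution that differs from the population it is meant to describe. An analyst who only fits a regression model may not be harmed by this difference. Basu et al.~\cite{B25} make this precise with the tester \SV{}, which compares the training error of the fitted model with its error on a few fresh observations from the population.

Most of their analysis goes into showing that the training error estimates the noise variance. To do so, they control the empirical loss of every model in the class simultaneously. The tester, however, uses only the smallest of these losses. This suggests a question:
\begin{center}
\textit{Can \SV{} be proved correct by studying that one number directly?}
\end{center}

\textbf{Problem Formulation.} The survey $S$ consists of $m$ independent draws $(x_i,y_i)\in\mathbb{R}^d\times\mathbb{R}$ from an unknown distribution $\DS$. The tester may draw further independent samples from the population distribution $\D$. For a model class $\F$, let
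\[
\Lh=\min_{f\in\F}\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 ,
\]
let $f_S$ attain this minimum, and let $f^*\in\F$ minimize the expected squared loss under $\D$. The quantity under test is
\[
\Delta=\E_{x\sim\D}\big[(f_S(x)-f^*(x))^2\big].
\]
The tester should accept when $\Delta\le\eps$ and reject when $\Delta>5\eps$.

\medskip
\textbf{Related Works.} The result we reprove is Theorem~5 of~\cite{B25}, and the proof given there is the only one we know.\footnote{All references to~\cite{B25} are to the text of August 2025. The same arXiv identifier is also listed under the title \emph{Dimension Agnostic Credibility Testing and Repair of Survey Data through the Lens of Regression}. We have not seen that version.} The same authors gave an earlier form of the tester in~\cite{B24}.

The ingredients of our argument are known. Closest to it is the work of Guigues, Juditsky and Nemirovski~\cite{GJN}, who avoid uniform convergence for the optimal value of a sampled convex program by linearizing at the true minimizer. Yu and Bien~\cite[Lemma~2]{YB} compare the optimal value of the penalized Lasso with the empirical noise variance, using the correlation between noise and covariates. The downward bias of a sampled minimum is classical~\cite{MMW}, and its concentration is studied in~\cite{BLM03}. Wu and Yang~\cite{WY} treat the minimal risk for general losses by empirical process methods. We use none of these results as a black box. Our contribution is to combine these ideas into a short proof for \SV{}, and to correct the statement.

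\medskip
\textbf{Our Results.} Models have the form $f(x)=\langle\theta,\Phi(x)\rangle$, as detailed in Section~\ref{sec:prelim}. We state the two assumptions of~\cite{B25} in the form that we need.

\begin{assumption}[\textbf{Exogenous Noise}]\label{a:noise}
There are $g\in\F$ and $\sigma\ge0$ with the following property. Put $\eta=y-g(x)$ under $\DS$, and $\eta=y-f^*(x)$ under $\D$. Then $\E[\eta\,\Phi(x)]=0$ and $\E[\eta^2]=\sigma^2$ under both distributions.
\end{assumption}

\begin{assumption}[\textbf{Boundedness}]\label{a:bdd}
Every data point satisfies $|y|\le1$, $\|x\|_\infty\le1$, and $|f(x)|\le1$ for all $f\in\F$.
\end{assumption}

Assumption~\ref{a:noise} holds for the centered homoskedastic noise of~\cite{B25}, where the two distributions also share one noise variance (see Appendix~C.1 there). We make two contributions.

\smallskip
\noindent1. \textbf{A Direct Proof of Correctness.} We show that $\Lh$ is close to its mean, because a single observation has little effect on it. We show that this mean is close to $\sigma^2$ by dropping a nonnegative square. This replaces the two-sided generalization bound of~\cite{B25}, together with the ghost sample, symmetrization, contraction and Rademacher complexities behind it. The only result we import is Lemma~\ref{l:bd}, which~\cite{B25} also uses.

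\smallskip
\noindent2. \textbf{A Corrected Statement.} Read literally, the printed theorem is false. Its sample budget and early stopping boundary must scale with the range of the loss. Its distance must be measured from $f_S$, as it is in the original proof. Proposition~\ref{p:nec} gives a counterexample for each of these points.

\paragraph{Organization of the paper:} Sections~\ref{sec:prelim} and~\ref{sec:fdd} describe the model classes and the distance. Section~\ref{sec:main} states the algorithm, the theorem and the counterexamples. Appendices~\ref{app:dec}--\ref{app:main} contain the whole proof of the theorem, and Appendix~\ref{app:nec} verifies the counterexamples.

\section{Preliminaries: Regression Models and Bounded Differences}\label{sec:prelim}

\paragraph{Linear and Kernel Models.} The class $\F$ consists of the functions $x\mapsto\langle\theta,\Phi(x)\rangle$ with $\|\theta\|\le1$, for one of the three choices in Table~\ref{t:classes}. We also allow any subclass of these. The dual norm $\|\cdot\|_*$ satisfies $\langle\theta,v\rangle\le\|v\|_*$ whenever $\|\theta\|\le1$. As in~\cite{B25}, we take the existence of a measurable minimizer $f_S$ as given. Logarithms are natural.

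\begin{table}[ht]
\centering
\caption{The model classes, and the parameter $\kappa$ that governs the survey size.}\label{t:classes}
\smallskip
\begin{tabular}{lllll}
\toprule
Class & $\Phi(x)$ & $\|\cdot\|$ & $\|\cdot\|_*$ & $\kappa$\\
\midrule
Lasso & $x$ & $\ell_1$ & $\ell_\infty$ & $2\log(2d)$\\
Ridge & $x$ & $\ell_2$ & $\ell_2$ & $d$\\
Kernel & feature map into $\mathbb{H}$, with $K(x,x)\le r^2$ & $\|\cdot\|_{\mathbb{H}}$ & $\|\cdot\|_{\mathbb{H}}$ & $r^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Bounded Differences.} We use one classical inequality. For sums it is Hoeffding's inequality.

\begin{lemma}[\textbf{Bounded Differences}~\cite{Hoe,McD}; see~{\cite[Chapter~6]{BLM13}}]\label{l:bd}
Let $W$ be a function of $n$ independent random variables that changes by at most $c$ when any one of them is changed. Then, for all $\lambda\in\mathbb{R}$, all $s>0$ and either sign,
\[
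\E\, e^{\lambda(W-\E W)}\le e^{\lambda^2nc^2/8},
\qquad
\Pr\big[\pm(W-\E W)>s\big]\le e^{-2s^2/(nc^2)} .
\]
\end{lemma}

\section{Functional Distance of Distributions (\FDD): The Quantity under Test}\label{sec:fdd}

Basu et al.\ state their theorem for a distance called \FDD{}. In their problem formulation, their Lemma~4 and the proof of their theorem, this is the distance from $f_S$ to $f^*$, so that $\FDD^2=\Delta$. Their Definition~3 instead puts the optimal model for $\DS$, namely $g$, in place of $f_S$. We follow the first reading, because under the second no tester can succeed (Proposition~\ref{p:nec}(c)).

Fresh samples reveal $\Delta$ through the usual decomposition of the squared loss, which also appears as~\cite[Lemma~4]{B25}.

\begin{lemma}[\textbf{Decomposition of Loss}]\label{l:dec}
Under Assumption~\ref{a:noise}, every fixed survey $S$ satisfies
\[
\E_{(x,y)\sim\D}\big[(f_S(x)-y)^2\big]=\Delta+\sigma^2 .
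\]
\end{lemma}

\section{\SV: Correctness from the Minimum Training Error}\label{sec:main}

\subsection{The Algorithm with Early Stopping}

Let $B>0$ be a known upper bound on the loss $(f_S(x)-y)^2$ under $\D$. By Assumption~\ref{a:bdd}, the choice $B=4$ is always valid.

\begin{algorithm}[ht]
\caption{\SV$(S,\D,\eps,\delta,\F)$ of~\cite{B25}, with the loss bound $B$ made explicit}\label{alg}
\begin{algorithmic}[1]
\State $\tau\gets\Big\lceil\frac{B^2}{2(1.9\eps)^2}\log\frac3\delta\Big\rceil$, \quad $\gamma_0\gets0$
\State Compute $f_S$ and $\Lh$
\For{$t=1,\dots,\tau$}
  \State Draw $(x,y)\sim\D$ and set $\gamma_t\gets\gamma_{t-1}+(f_S(x)-y)^2$
  \State $b_t\gets B\sqrt{\frac t2\log\frac{3\tau}{\delta}}$
  \If{$\gamma_t-t\Lh>1.1\,t\eps+b_t$} \Return REJECT
  \EndIf
\EndFor
\State \Return ACCEPT if $\gamma_\tau-\tau\Lh\le3\tau\eps$, and REJECT otherwise
\end{algorithmic}
\end{algorithm}

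Setting $B=2$ gives exactly the budget and thresholds printed in~\cite{B25}. Here $t$ counts the samples drawn so far, as it does in their proof. Their pseudocode increments $t$ only after the early test, which would cause a rejection whenever the first loss is positive.

\subsection{Theoretical Analysis: Correctness, Sample Complexity, and Survey Size}

\begin{theorem}[\textbf{Correctness of \SV{} and Sample Complexity}]\label{t:main}
Let $\eps>0$ and $\delta\in(0,1)$. Suppose that Assumptions~\ref{a:noise} and~\ref{a:bdd} hold, and that
\begin{equation}\label{e:m}
m\ \ge\ \frac{6400}{\eps^2}\,\max\Big\{\kappa,\ \log\frac6\delta\Big\}.
\end{equation}
Then, with probability at least $1-\delta$ over the survey and the fresh samples, both of the following hold.
\begin{enumerate}
\item If $\Delta\le\eps$, the output is ACCEPT.
\item If $\Delta>5\eps$, the output is REJECT.
\end{enumerate}
The algorithm draws at most $\big\lceil\frac{B^2}{2(1.9\eps)^2}\log\frac3\delta\big\rceil$ samples from $\D$, in every dimension.
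\end{theorem}

\textbf{Discussions:} 1.~\textit{Survey Size.} Condition~\eqref{e:m} gives the rates $\log(d)/\eps^2$, $d/\eps^2$ and $r^2/\eps^2$ of~\cite[Table~1]{B25}. For each class it is weaker than the explicit condition in~\cite[Appendix~C.3]{B25}.

2.~\textit{Full Unit Balls.} If $\F$ is the whole Ridge or kernel ball, Assumption~\ref{a:bdd} forces $\|\Phi(x)\|_*\le1$. The proof then works with $\kappa=1$, so the survey size is also independent of the dimension.

\paragraph{Requirement: Estimating the Noise Variance.} By Lemma~\ref{l:dec}, the average fresh loss estimates $\Delta+\sigma^2$. The theorem therefore rests on the following estimate. It corresponds to~\cite[Lemma~7]{B25}, and its proof is where our argument departs from theirs.

\begin{lemma}[\textbf{Training Error and Noise Variance}]\label{l:train}
Under the hypotheses of Theorem~\ref{t:main}, we have $|\Lh-\sigma^2|\le\eps/10$ with probability at least $1-\delta/3$.
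\end{lemma}

\subsection{Lower Bounds: Why the Printed Statement Must Be Corrected}

The next result plays no part in the proof of Theorem~\ref{t:main}. It shows that no other proof could avoid changing the printed statement. Its examples use $d=1$ and $\F=\{x\mapsto\theta x:|\theta|\le1\}$, which belongs to all three rows of Table~\ref{t:classes}. They satisfy both assumptions, with centered noise independent of $x$.

\begin{proposition}[\textbf{Counterexamples to the Literal Statement}]\label{p:nec}
\leavevmode
\begin{enumerate}
\item[(a)] For $\eps=0.6$ and $\delta=10^{-6}$, no tester achieves guarantees 1 and 2 with the printed budget of $\lceil\frac{2}{(1.9\eps)^2}\log\frac3\delta\rceil$ samples, whatever the survey size.
\item[(b)] There is an instance with $\DS=\D$ on which the printed early stopping rule wrongly rejects with probability greater than $\delta$. This holds for each $\eps\le1/2$, all sufficiently small $\delta$ and all sufficiently large $m$.
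\item[(c)] Suppose that $\Delta$ is replaced by $\E_{\D}[(g(x)-f^*(x))^2]$. Then for $\eps<4/5$, $\delta<1/2$ and any given $m$, no tester achieves guarantees 1 and 2 on all instances.
\end{enumerate}
\end{proposition}

\section{Discussions, Limitations, and Future Works}

The analysis of \SV{} needs no generalization bound for $f_S$, since the fresh samples measure its loss directly. From the survey, it needs only an estimate of $\sigma^2$.

Our proof allows the conditional variance of the noise to depend on $x$. Like the original, it requires bounded data and the same overall noise variance under $\DS$ and $\D$. A difference between the two variances would shift the test statistic by that amount. It would be useful to have an equally short treatment of unbounded responses.

\appendix
\part*{Appendix}

\section{Decomposition of Loss: Proof of Lemma~\ref{l:dec}}\label{app:dec}

\begin{proof}
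For any model $h$, writing $y=h(x)+\eta$ gives
\begin{equation}\label{e:sq}
(f_S(x)-y)^2=(f_S(x)-h(x))^2-2\eta\,(f_S(x)-h(x))+\eta^2 .
\end{equation}
Take $h=f^*$ and average over $\D$. The middle term has mean zero, because $f_S-f^*$ is linear in $\Phi(x)$ and $\E[\eta\,\Phi(x)]=0$. The other two terms have means $\Delta$ and $\sigma^2$.
\end{proof}

\section{Training Error and Noise Variance: Proof of Lemma~\ref{l:train}}\label{app:train}

\begin{proof}
Let $\theta_S$ and $\theta_g$ be the coefficients of $f_S$ and $g$. Put $\eta_i=y_i-g(x_i)\in[-2,2]$ and
\[
Q=\frac1m\sum_{i=1}^m\eta_i^2,\qquad V=\frac1m\sum_{i=1}^m\eta_i\,\Phi(x_i).
\]
Assumption~\ref{a:noise} gives $\E Q=\sigma^2$ and $\E V=0$.

\smallskip
\noindent\textbf{Step 1: Drop the square.} Since $g\in\F$, we have $\Lh\le Q$. For a lower bound, average~\eqref{e:sq} over the survey with $h=g$, and discard the first term on the right:
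\[
\Lh\ \ge\ Q-2\langle\theta_S-\theta_g,V\rangle\ \ge\ Q+2\langle\theta_g,V\rangle-2\|V\|_* .
\]
The vector $\theta_g$ is not random, so taking expectations gives
\begin{equation}\label{e:bias}
\sigma^2-2\,\E\|V\|_*\ \le\ \E\Lh\ \le\ \sigma^2 .
\end{equation}

\noindent\textbf{Step 2: Bound one average.} We claim that $\E\|V\|_*\le2\sqrt{\kappa/m}$. Both cases are standard calculations.

For Ridge and kernel regression, $\|\cdot\|_*$ is a Hilbert norm and $\|\Phi(x)\|_*^2\le\kappa$. The summands of $V$ are independent and centered, so
\[
(\E\|V\|_*)^2\le\E\|V\|_*^2=\frac1m\,\E\big[\eta_1^2\,\|\Phi(x_1)\|_*^2\big]\le\frac{4\kappa}m .
\]
For the Lasso, each coordinate $V_j$ is an average of independent centered variables in $[-2,2]$. Jensen's inequality and Lemma~\ref{l:bd} with $c=4/m$ give, for $\lambda>0$,
\[
e^{\lambda\E\|V\|_\infty}\le\sum_{j=1}^d\E\big[e^{\lambda V_j}+e^{-\lambda V_j}\big]\le2d\,e^{2\lambda^2/m}=e^{\kappa/2+2\lambda^2/m}.
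\]
The choice $\lambda=\sqrt{\kappa m}/2$ proves the claim.

By~\eqref{e:bias} and~\eqref{e:m}, it follows that $|\E\Lh-\sigma^2|\le4\sqrt{\kappa/m}\le\eps/20$.

\smallskip
\noindent\textbf{Step 3: Concentrate the minimum.} All losses lie in $[0,4]$. Changing one survey point changes the empirical loss of each model by at most $4/m$, so it changes their minimum $\Lh$ by at most $4/m$. Lemma~\ref{l:bd} and~\eqref{e:m} give
\[
\Pr\big[\,|\Lh-\E\Lh|>\eps/20\,\big]\le2e^{-m\eps^2/3200}\le\delta/3 .
\]
Together with Step~2, this proves the lemma.
\end{proof}

\begin{remark}[\textbf{Misspecified Surveys}]
For convex $\F$, the condition $\E[\eta\,\Phi(x)]=0$ is not needed under $\DS$. It is enough that $g$ minimizes the expected loss under $\DS$, with value $\sigma^2$. First-order optimality then gives $\langle\theta_S-\theta_g,\E V\rangle\le0$, and the proof runs with $V-\E V$ in place of $V$.
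\end{remark}

\section{Correctness and Sample Complexity: Proof of Theorem~\ref{t:main}}\label{app:main}

This last step is the union bound of~\cite[Appendix~D]{B25}, with the range $B$ kept explicit.

\begin{proof}
The algorithm draws at most $\tau$ samples. Fix a survey with $|\Lh-\sigma^2|\le0.1\eps$. By Lemma~\ref{l:train}, it suffices to show that the algorithm then errs with probability at most $2\delta/3$.

Draw all $\tau$ fresh samples in advance, and put $M_t=\gamma_t-t(\Delta+\sigma^2)$. The test statistic is
\[
\gamma_t-t\Lh=M_t+t\Delta+t(\sigma^2-\Lh).
\]
The fresh losses are independent, lie in $[0,B]$, and have mean $\Delta+\sigma^2$ by Lemma~\ref{l:dec}. Lemma~\ref{l:bd} with $c=B$ therefore gives
\[
\Pr[M_t>b_t]\le\frac{\delta}{3\tau},
\qquad
\Pr[\pm M_\tau>1.9\tau\eps]\le e^{-2\tau(1.9\eps)^2/B^2}\le\frac\delta3 .
\]

\noindent\textbf{Proof of 1.} If $\Delta\le\eps$, the statistic is at most $M_t+1.1t\eps$. A rejection then requires $M_t>b_t$ for some $t\le\tau$, or $M_\tau>1.9\tau\eps$. This has probability at most $\tau\cdot\frac{\delta}{3\tau}+\frac\delta3=\frac{2\delta}3$.

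\smallskip
\noindent\textbf{Proof of 2.} If $\Delta>5\eps$, the final statistic exceeds $M_\tau+4.9\tau\eps$. Acceptance then requires $M_\tau<-1.9\tau\eps$. This has probability at most $\delta/3$.
\end{proof}

\section{Counterexamples: Proof of Proposition~\ref{p:nec}}\label{app:nec}

The constants refuted in (a) and (b) come from~\cite[Appendix~D]{B25}, where Hoeffding's inequality is applied to variables in $[0,4]$ with $4$, rather than $4^2$, in the denominator of the exponent.

\begin{proof}
\textbf{(a)} The printed budget is $23$, and we allow $24$ samples. Let $\DS$ be the point mass at $(1,-1)$, so that $f_S(x)=g(x)=-x$. Under $\D$, let $x\sim\mathrm{Bernoulli}(p)$ and $y=x$. Then $\sigma=0$ and $\Delta=4p$. The tester must accept for $p=0.15$ and reject for $p=0.85$.

A sequence of $24$ samples with exactly $12$ ones has the same probability $0.1275^{12}$ in both cases. The two error probabilities therefore sum to at least
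\[
\binom{24}{12}\,0.1275^{12}\ \ge\ \frac{2^{24}}{25}\cdot8^{-12}\ =\ \frac1{102400}\ >\ 2\delta .
\]

\textbf{(b)} Under both distributions let $x=1$, and let $y=1$ with probability $1/10$ and $y=-1$ otherwise. If $\bar y$ is the mean response in the survey, then $f_S(x)=\bar yx$ and $\Lh=1-\bar y^2$. As $m\to\infty$, we have $\bar y\to-0.8$ in probability, so $\Delta\to0$ and $(1-\bar y)^2-\Lh\to2.88$. For large $m$, with probability at least $1/2$,
\[
\Delta\le\eps\qquad\text{and}\qquad(1-\bar y)^2-\Lh\ge2.85 .
\]
Let $\tau$ be the printed budget, and put $\ell=\log(3\tau/\delta)$ and $t=\lceil0.4\ell\rceil$. Both $\log\tau$ and $\log(3/\delta)$ are at most $\tau$, so $t\le\tau$. If, in addition, the first $t$ fresh responses all equal $1$, then
\[
\gamma_t-t\Lh-1.1t\eps\ \ge\ 2.3\,t\ >\ \sqrt5\,t\ \ge\ \sqrt{2t\ell},
\]
and the printed rule rejects. The error probability is thus at least
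\[
\frac12\cdot10^{-t}\ \ge\ \frac1{20}\Big(\frac{\delta}{3\tau}\Big)^{0.93}.
\]
For fixed $\eps$ we have $\tau=O(\log(1/\delta))$ as $\delta\to0$, so this exceeds $\delta$ for all small $\delta$.

\smallskip
\textbf{(c)} Let $\D$ be the point mass at $(1,1)$. Under $\DS$, let $x\sim\mathrm{Bernoulli}(p)$ with $0<p<(1-2\delta)/m$, and let either $y=x$ or $y=-x$. In both cases $\sigma=0$. The squared distance from $g$ to $f^*$ is $0$ in the first case and $4>5\eps$ in the second.

A correct tester must have acceptance probabilities that differ by at least $1-2\delta$ between the two cases. In both, however, the survey consists entirely of copies of $(0,0)$ with probability at least $1-mp$, and the fresh samples are identical. The acceptance probabilities therefore differ by at most $mp<1-2\delta$.
\end{proof}

\end{document}
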